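# The Generalization Performance of Discrete Graph Cuts: Relative-Error Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering returns a partition of a sample, but its generalization theory mostly concerns eigenvectors. Li, Ouyang and Liu (2022) asked for a convergence rate for the discrete solution. We determine the best possible rate for NCut, up to logarithmic factors. First, we show that every partition of the sample extends, in polynomial time, to a population clustering rule with nearly the same cluster sizes and cuts. The error for each cluster is measured at that cluster's own scale, and the similarity only has to be bounded. Second, we deduce excess risk bounds for RatioCut and NCut. With $K$ clusters, expected degrees of order $D$ and optimal value $r$, the extended empirical NCut minimizer has excess risk $\widetilde O(\sqrt{Kr/D}+K/D)$. We prove a matching minimax lower bound. For any other partition, including the output of spectral clustering, the excess risk equals the empirical optimization gap up to a statistical error of the same form.

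## 1 Introduction

Spectral clustering builds a similarity graph on a sample and looks for a partition with small RatioCut or NCut (Shi and Malik, 2000; von Luxburg, 2007). It solves a continuous relaxation by eigendecomposition and then rounds the eigenvectors. The rounded partition is what the user receives. The basic statistical question is whether a good partition of the sample yields an equally good clustering of the population.

Li, Ouyang and Liu (2022) give $O(n^{-1/2})$ excess risk bounds for the continuous solution. Their bounds for the discrete solution contain a rounding term that need not vanish, and they leave its convergence rate open. Terada and Yamamoto (2019) treat NCut for positive semidefinite kernels through weighted kernel $k$-means. For arbitrary similarities, the closest results concern vertex sampling for Max-Cut, where the optimal additive error was found recently (Bender and Krauthgamer, 2026; Bei and Wu, 2026; He, 2026). An error measured against the whole graph is too coarse for clustering, because a cluster may be small and a good cluster has a much smaller boundary still. Appendix A discusses earlier work further.

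We prove a relative-error theorem that holds for all partitions. The difficulty is that $n$ random points admit $K^n$ partitions, so a union bound fails. Moreover, the obvious voting rules for new points can increase the cut by a constant factor. We instead label fresh points one at a time, keeping a list of neighborhood statistics close to their training values. The analysis reduces to a uniform law for minima of signed combinations of bounded functions, which we prove by chaining. The contributions are as follows.

- Every partition of the sample has an efficiently computable extension that preserves each cut up to a factor $1\pm\varepsilon$ and a local additive term (Theorem 1). No eigengap, smoothness, positive definiteness or balance is assumed.
- We obtain excess risk bounds for discrete RatioCut and NCut (Theorems 2 and 3). They cover bandwidths that shrink with $n$, and they improve when the clusters are well separated.
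- The NCut rate is minimax optimal up to logarithms, jointly in the number of clusters, the degree and the optimal value (Theorem 4). Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the optimization gap cannot be dropped for any polynomial-time method (Proposition 1).

## 2 Preliminaries

Let $(\mathcal X,\rho)$ be a probability space and let $W:\mathcal X\times\mathcal X\to[0,1]$ be symmetric and measurable. The learner can evaluate $W$ but does not know $\rho$. It receives three independent i.i.d. samples $\mathbf X=(x_i)$, $\mathbf Y=(y_i)$ and $\mathbf Z=(z_i)$, each of size $n\ge3$. It clusters $\mathbf X$ and uses the other two samples for the extension.

For $S,T\subseteq[n]$, put
$$\hat e(S,T)=\sum_{i\in S}\sum_{i'\in T}W(x_i,x_{i'}).$$
A partition $\mathbf S=(S_1,\dots,S_K)$ of $[n]$ has $K\le n$ parts, which may be empty.

A *clustering rule* is a tuple $f=(f_1,\dots,f_K)$ of nonnegative measurable functions with sum one. It gives each new point $x$, independently, the label $k$ with probability $f_k(x)$. Thus it describes an ordinary partition of $\mathcal X\times[0,1]$. Deterministic partitions of $\mathcal X$ are a special case.

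To put sample and population on the same scale, let $\nu=n\rho$ and write $\nu(g)=\int g\,d\nu$. For $g,g':\mathcal X\to[0,1]$, define
$$|g|=\nu(g),\qquad e(g,g')=\iint W(x,y)g(x)g'(y)\,d\nu(x)\,d\nu(y).$$
The expected degree of $x$ is $d(x)=\nu(W(x,\cdot))$. Its infimum and supremum are $d_{\min}$ and $d_{\max}$.

The empirical and population RatioCut are
$$\widehat{\mathrm{RC}}(\mathbf S)=\frac1n\sum_k\frac{\hat e(S_k,S_k^c)}{|S_k|},\qquad \mathrm{RC}(f)=\frac1n\sum_k\frac{e(f_k,1-f_k)}{|f_k|}.$$
The conductances are
$$\hat\phi(S)=\frac{\hat e(S,S^c)}{\hat e(S,[n])},\qquad \phi(g)=\frac{e(g,1-g)}{e(g,1)},$$
with value $1$ when the denominator vanishes. The empirical and population NCut are
$$\widehat{\mathrm{NC}}(\mathbf S)=\sum_k\hat\phi(S_k),\qquad \mathrm{NC}(f)=\sum_k\phi(f_k).$$
For fixed $K$, their infima are $\widehat{\mathrm{NC}}^*$ and $\mathrm{NC}^*$. Neither population objective depends on $n$.

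Throughout, $\delta\in(0,1/2]$ and $L=\log(n/\delta)$. The letters $C$ and $c$ in bounds denote positive absolute constants that may change from line to line. The notation $\widetilde O$ hides powers of $L$.

## 3 Excess Risk Bounds

### 3.1 Arbitrary Partitions

The main theorem holds regardless of how the partition was found.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let the partition $\mathbf S$ and the accuracy $\varepsilon\in(0,1/4]$ be arbitrary measurable functions of $\mathbf X$, and put $\Lambda=C_0L^5/\varepsilon$. Algorithm 1 runs in polynomial time and returns a rule $f$ such that, with probability at least $1-\delta$, for all $j,k\in[K]$ and $i\in[n]$,*
$$\big||f_k|-|S_k|\big|\le\varepsilon|S_k|+\Lambda,\tag{1}$$
$$\big|\nu(W(x_i,\cdot)f_k)-\hat e(\{i\},S_k)\big|\le\varepsilon\,\hat e(\{i\},S_k)+\Lambda,\tag{2}$$
$$\big|e(f_j,f_k)-\hat e(S_j,S_k)\big|\le\varepsilon\,\hat e(S_j,S_k)+\Lambda\big(|S_j|+|S_k|+\Lambda\big),\tag{3}$$
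$$\big|e(f_k,1-f_k)-\hat e(S_k,S_k^c)\big|\le\varepsilon\,\hat e(S_k,S_k^c)+\Lambda\big(|S_k|+d_{\max}+\Lambda\big).\tag{4}$$

**Remark 1.** Inequality (2) says that $f$ extends the given partition: each training point has nearly the same total similarity to the population cluster as to the sample cluster. Inequalities (3) and (4) preserve the weights inside and between clusters. None of the errors depends on $K$. The proof is in Appendix B.

**Remark 2.** With probability at least $1-\delta$ over $\mathbf X$, *every* partition admits a rule satisfying (1)–(4). To see this, let $\mathbf S$ be a partition whose conditional probability of success is zero, whenever one exists.

### 3.2 RatioCut

A region too rare to be sampled can determine the population RatioCut, so we prescribe a minimum cluster probability. For $0<p\le1/K$, let $\mathrm{RC}^*_p$ be the infimum of $\mathrm{RC}(f)$ over rules with $\int f_k\,d\rho\ge p$ for every $k$. Put
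$$\Delta_R=\frac{KL^5}{n}\Big(1+\frac{d_{\max}}{np}\Big).$$

**Theorem 2.** *Fix $\varepsilon\in(0,1/4]$ with $np\ge16\Lambda$. Let $\mathbf S$ be any partition computed from $\mathbf X$ whose parts have size at least $np/2$, and let $f$ be its extension. With probability at least $1-\delta$,*
$$\big|\mathrm{RC}(f)-\widehat{\mathrm{RC}}(\mathbf S)\big|\le C\big(\varepsilon\,\widehat{\mathrm{RC}}(\mathbf S)+\Delta_R/\varepsilon\big).$$
*If $\mathbf S$ minimizes $\widehat{\mathrm{RC}}$ among such partitions, then also*
$$\mathrm{RC}(f)-\mathrm{RC}^*_p\le C\big(\varepsilon\,\mathrm{RC}^*_p+\Delta_R/\varepsilon\big).$$

**Remark 3.** For fixed $K$ and $p$, taking $\varepsilon=\sqrt{L^5/n}$ gives excess risk $\widetilde O(n^{-1/2})$. If $\mathrm{RC}_p^*=0$, constant $\varepsilon$ gives $\widetilde O(n^{-1})$. No lower bound on the degrees is needed. The proof is in Appendix C.

### 3.3 NCut

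For NCut we need no condition on cluster sizes. Fix $K$ and a number $D$ with $0<D\le d_{\min}^2/d_{\max}$. When the degrees are comparable, $D$ can be taken of the order of the expected degree. Put
$$\Delta=\frac{KL^5}{D},\qquad V(r)=\frac{r(K-r)}K,\qquad \varepsilon(r)=\frac18\sqrt{\frac{\Delta}{V(r)+\Delta}}.$$
The empirical optimization gap is $\mathrm{gap}(\mathbf S)=\widehat{\mathrm{NC}}(\mathbf S)-\widehat{\mathrm{NC}}^*$.

**Theorem 3.** *Let $\mathbf S$ be any partition computed from $\mathbf X$, and let $f$ be its extension with accuracy $\varepsilon(\widehat{\mathrm{NC}}(\mathbf S))$. With probability at least $1-\delta$,*
$$\big|\mathrm{NC}(f)-\widehat{\mathrm{NC}}(\mathbf S)\big|\le C\Big(\sqrt{\Delta\,V(\widehat{\mathrm{NC}}(\mathbf S))}+\Delta\Big),\tag{5}$$
$$\big|\widehat{\mathrm{NC}}^*-\mathrm{NC}^*\big|\le C\Big(\sqrt{\Delta\,V(\mathrm{NC}^*)}+\Delta\Big),\tag{6}$$
*and consequently*
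$$\big|\mathrm{NC}(f)-\mathrm{NC}^*-\mathrm{gap}(\mathbf S)\big|\le C\Big(\sqrt{\Delta\,\big(V(\mathrm{NC}^*)+\mathrm{gap}(\mathbf S)\big)}+\Delta\Big).\tag{7}$$

**Remark 4.** Inequality (7) is two-sided and applies to every way of rounding eigenvectors. For fixed $K$ and $\Delta\to0$, the excess risk vanishes exactly when the empirical gap does. The proof is in Appendix D.

**Remark 5.** Suppose $W\ge w_0>0$, as in the NCut analysis of Li, Ouyang and Liu (2022). We may take $D=w_0^2n$. Also,
$$V(\mathrm{NC}(f))\le K-\mathrm{NC}(f)\le\sum_k|f_k|/d_{\min}\le1/w_0$$
for every rule. For fixed $w_0$, the extended empirical minimizer therefore has excess risk $\widetilde O(\sqrt{K/n})$.

Suppose instead that a bandwidth $h$ in dimension $m$ gives degrees of order $nh^m$ and $\mathrm{NC}^*$ of order $h$. For fixed $K$ and $nh^{m+1}\ge1$, the excess risk *divided by the optimum* is $\widetilde O((nh^{m+1})^{-1/2})$.

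Theorem 3 also gives a vertex-sampling counterpart of the edge-sampling theorem of Karger (1999). Write $\Phi(G)$ for the minimum NCut of a graph $G$ over partitions into two nonempty parts.

**Corollary 1.** *Let $G$ be a connected simple $d$-regular graph on $N$ vertices, and let $0<\varepsilon\le1$. Let $H$ be the graph induced on $n\le N$ independent uniform vertices, with repetitions kept as separate copies. If*
$$\frac nN\ge\frac{CL^5}{\varepsilon^2\,d\,\Phi(G)},$$
*then $|\Phi(H)-\Phi(G)|\le\varepsilon\Phi(G)$ with probability at least $1-\delta$.*

### 3.4 Lower Bounds

**Theorem 4.** *Let $K\ge3$, $D\ge1$, $KD\le n/8$ and $0\le r\le K$. There is a finite space with a positive semidefinite similarity $0\le W\le1$ such that the following holds. For every learner using $3n$ samples, there is a distribution with $d_{\min}^2/d_{\max}\ge D$ and $\mathrm{NC}^*\le r$ on which its output $f$ satisfies*
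$$\mathbb E\,\mathrm{NC}(f)-\mathrm{NC}^*\ge c\Big(\sqrt{\frac{Kr}D}+\frac KD\Big).$$

**Remark 6.** Apply Theorem 3 to an empirical minimizer with $\delta=1/n$. The failure event contributes at most $K/n\le K/D$ to the expectation. So, in the range of Theorem 4, the minimax excess risk is $\sqrt{Kr/D}+K/D$ up to powers of $\log n$.

The gap term in (7) reflects a computational obstacle.

**Proposition 1.** *Let $K=2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no learner that trains and assigns labels in polynomial time has expected excess NCut $O(n^{-a})$, for a fixed $a>0$, uniformly over all populations with positive semidefinite similarity $1/2\le W\le1$.*

Both lower bounds are proved in Appendix E.

## 4 Algorithms

Simple voting does not satisfy Theorem 1, even when $\rho$ is uniform on two points.

First let $W$ be $1$ between the two points and $0$ on the diagonal. Let $S_1$ contain slightly more than half the copies of one point and slightly less than half the copies of the other. The empirical NCut is $1+o(1)$. A majority vote of neighbors separates the two points and has population NCut $2$.

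Next let $W$ be $1$ on the diagonal and a small number $q$ off it, and take the natural partition. Copying the label of a random neighbor raises the conductance from about $q$ to about $3q$.

Our extension matches statistics of the labeled sample. A *dictionary* $\mathcal D$ is a finite list of functions $\mathcal X\to[0,1]$. Its *features* are the following functions of a point $x$ and a label $j\in[K]$:
$$\varphi(x,j)=g(x)\mathbf 1[j=k]\quad\text{and}\quad\varphi(x,j)=g(x)\mathbf 1[j\ne k],\qquad g\in\mathcal D,\ k\in[K].$$
Let $\mathcal D_{\mathbf X}$ consist of the constant $1$ and the functions $W(\cdot,x_i)$. Let $\mathcal I(\mathbf Y)$ consist of the functions
$$g_{I,b}(x)=\min\Big\{1,\ \frac1b\sum_{i\in I}W(x,y_i)\Big\},$$
where $I\subseteq[n]$ is an interval of indices and $b\in[n]$.

**Algorithm 1 (extension by matching).**

*Input:* the samples, the labels $s_i$ defined by $i\in S_{s_i}$, and $\varepsilon$.

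1. Set $\mathcal D=\mathcal D_{\mathbf X}\cup\mathcal I(\mathbf Y)$ and $\eta=c_0\varepsilon$, for a small absolute constant $c_0$.
2. For each feature, set $a_\varphi=\frac1n\sum_i\varphi(x_i,s_i)$ and $w_\varphi^+=w_\varphi^-=1$.
3. For $t=1,\dots,n$, define from the current weights
$$\pi_t(x)=\arg\min_{j\in[K]}\sum_\varphi\big[(1+\eta)w_\varphi^+-(1-\eta)w_\varphi^-\big]\varphi(x,j),$$
breaking ties by the smallest label. Then update
$$w_\varphi^\pm\leftarrow w_\varphi^\pm\exp\Big(\pm\eta\big[\varphi(z_t,\pi_t(z_t))-a_\varphi\big]-6\eta^2a_\varphi\Big).$$

*Output:* $f_k(x)=\frac1n\,\#\{t:\pi_t(x)=k\}$.

**Remark 7.** A new point $x$ is labeled by drawing $t$ uniformly and returning $\pi_t(x)$. There are $O(Kn^3)$ features, so training and labeling take polynomially many arithmetic operations and evaluations of $W$. No further eigendecomposition is needed.

**Remark 8.** The interval functions make the error in (4) local. The complement of a cluster of size $s$ may contain almost all $n$ indices, but it is a union of at most $s+1$ intervals.

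## 5 Conclusions

Every partition of a sampled similarity graph extends to the population with nearly the same cuts. This determines the minimax excess risk of discrete NCut up to logarithms, and it identifies the empirical optimization gap as the remaining error of any rounding method.

The results have several limitations. The power of $L$ is not optimized, so the NCut bounds need polylogarithmic degrees. The dependence on $d_{\max}/d_{\min}$ is not shown to be optimal. The extension is randomized, uses two additional samples, and has not been tested numerically. Finally, although the extension is efficient, we attain the minimax rate by minimizing the empirical NCut, which is NP-hard.

## Appendix A. Related Work

Von Luxburg, Belkin and Bousquet (2008) prove consistency of the spectral embedding. For the discrete objectives, Bubeck and von Luxburg (2009) obtain consistency by restricting the candidate partitions, and Terada and Yamamoto (2019) obtain excess risk bounds for kernel NCut. García Trillos et al. (2016, 2022) study continuum limits and rates in geometric settings. Janson et al. (2026) prove continuity results for partition parameters of dense graphs. Cheeger inequalities, such as that of Y. Li (2026), control rounding within one graph, and Theorem 3 transfers such guarantees to the population.

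Estimating cut values from sampled vertices goes back to Goldreich, Goldwasser and Ron (1998). It was developed by Alon et al. (2003), Rudelson and Vershynin (2007), and Mathieu and Schudy (2008). Barak et al. (2011) allow lower densities. Bender and Krauthgamer (2026), Bei and Wu (2026), and He (2026) obtain the optimal $O(\varepsilon^{-2})$ vertex sample size for additive Max-Cut estimation. Bei and Wu also treat higher-arity constraints, the distance to bipartiteness, and vertex percolation.

For additive Max-Cut estimation, these results are sharper than ours by logarithmic factors. To our knowledge, no earlier theorem preserves every cluster of an arbitrary partition with relative error. To compare the scales, consider a balanced cut of conductance $\phi$ in a regular graph of density $\mu$. A dense additive bound resolves its weight once $n\gg(\phi\mu)^{-2}$. Theorem 1 needs $n\gg(\phi\mu)^{-1}$, up to logarithms.

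Our proof draws on several known methods:

- Lemma 1 uses Maurey sampling with chaining, as in Rudelson and Vershynin (2008). It is related to the optimistic bounds of Srebro, Sridharan and Tewari (2010).
- Enlarging a sample-dependent class to a double sample is a standard device; see Foster et al. (2019).
- Greedy labeling of randomly arriving vertices appears in Mathieu and Schudy (2008).
- The exponential potential in Lemma 2 comes from online resource allocation (Devanur et al., 2019; Agrawal and Devanur, 2015).
- Theorem 4 uses Assouad's method (Tsybakov, 2009).

## Appendix B. Proof of Theorem 1

Let $0<\eta\le1/12$ and $\lambda=L^4/\eta$. For $u,v\ge0$, write
$$u\approx_E v\quad\text{if}\quad|u-v|\le C\big(\eta\min\{u,v\}+E\big).$$
These relations can be summed or integrated with nonnegative weights. They can also be composed a bounded number of times, at the cost of a larger constant. In each case the errors $E$ add. We write $\mathbf X(g)=\sum_ig(x_i)$.

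We use one concentration inequality repeatedly. If $\xi_t\in[0,1]$ are adapted, with conditional means $\mu_t$, then for $0<\theta\le1$ and $y>0$,
$$\Pr\Big\{\Big|\sum_t(\xi_t-\mu_t)\Big|>\theta\sum_t\mu_t+\frac y\theta\Big\}\le2e^{-y}.\tag{8}$$
Indeed, $e^{\pm\theta\xi}\le1+(\pm\theta+\theta^2)\xi$. Hence $\exp\sum_t[\pm\theta(\xi_t-\mu_t)-\theta^2\mu_t]$ is a supermartingale, and Markov's inequality applies.

### B.1 A uniform law for minima

The *mass* of a nonnegative linear combination is the sum of its coefficients. For two such combinations $A,B$ of features, and $\tau\in[0,1]$, define
$$\psi_\tau(x)=\min_{j\in[K]}\big\{(1+\tau)A(x,j)-(1-\tau)B(x,j)\big\}.$$

**Lemma 1.** *Let $\mathcal D_0$ be a dictionary of at most $n^4$ functions, independent of $\mathbf X$. With probability at least $1-\delta$, the following holds for all $K\le n$, all combinations $A,B$ of features of $\mathcal D_{\mathbf X}\cup\mathcal D_0$ with total mass at most $M$, and all $0\le\alpha<\beta\le1$:*
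$$\nu(\psi_\alpha)\le\mathbf X(\psi_\beta)+\frac{CML^4}{\beta-\alpha},\qquad \mathbf X(\psi_\alpha)\le\nu(\psi_\beta)+\frac{CML^4}{\beta-\alpha}.$$

*Proof.* By homogeneity, take $M=1/2$. Condition on $\mathcal D_0$. Generate $\mathbf X$ and an independent copy $\mathbf X'$ by drawing $n$ pairs of points and splitting each pair with a fair coin. Condition on the multiset $U$ of these $2n$ points and on its pairing. Enlarge the dictionary to contain $W(\cdot,u)$ for every $u\in U$. The enlarged dictionary does not depend on the coins.

**(1) Approximation.** Consider any signed combination $F=\sum_b\theta_b\varphi_b$ of features with $\sum_b|\theta_b|\le1$. Repeated features are allowed. Put
$$v=\sum_b|\theta_b|\varphi_b,\qquad\psi(u)=\min_jF(u,j),\qquad v^*(u)=v(u,j^*(u)),$$
where $j^*(u)$ is any minimizing label. Then $|\psi|\le v^*\le1$.

For an integer $r\ge0$, let $\gamma=\gamma_r=\sqrt{10L/2^r}$. Draw $2^r$ independent functions. Each equals $\operatorname{sign}(\theta_b)\varphi_b$ with probability $|\theta_b|$, and zero with the remaining probability. Let $\hat F$ be their average and $\hat v$ the average of their absolute values.

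At each $(u,j)$, both kinds of summand have variance at most $v$. By Bernstein's inequality, with probability at least $1-8n^2e^{-5L}>0$,
$$|\hat F-F|,\ |\hat v-v|\le\gamma\sqrt v+\gamma^2\qquad\text{on }U\times[K].$$
Fix such an outcome. It satisfies $\sqrt v-2\gamma\le\sqrt{\hat v}\le\sqrt v+\gamma$. Therefore
$$F\le\hat F+\gamma\sqrt{\hat v}+3\gamma^2\le F+2\gamma\sqrt v+5\gamma^2.$$
Let $\chi$ be the minimum over labels of the middle expression. Then
$$0\le\chi-\psi\le2\gamma\sqrt{v^*}+5\gamma^2.$$

Set $\psi^{(r)}=\chi\,\mathbf 1[|\chi|>8\gamma^2]$. If $v^*\le\gamma^2$, then $\psi^{(r)}=0$ and $|\psi|\le\gamma\sqrt{v^*}$. Otherwise $\gamma^2<\gamma\sqrt{v^*}$. In both cases,
$$|\psi^{(r)}-\psi|\le15\gamma_r\sqrt{v^*}\qquad\text{on }U.\tag{9}$$

The function $\psi^{(r)}$ is determined by $K$ and a list of $2^r$ signed features or zeros. It therefore belongs to a family $\mathcal G_r$ of size at most $\exp(CL2^r)$ that does not depend on the coins. Put $\psi^{(-1)}=0$ and $\mathcal G_{-1}=\{0\}$. Then (9) also holds for $r=-1$.

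**(2) Chaining.** Let $R=\lceil\log_2n\rceil$. Apply Hoeffding's inequality to the coins and take a union bound. On an event $\mathcal E$ of probability at least $1-\delta/n$,
$$|\mathbf X(g)-\mathbf X'(g)|\le C\sqrt{L2^r}\,\Big(\sum_{u\in U}g(u)^2\Big)^{1/2}$$
for every $0\le r\le R$ and every $g\in\mathcal G_r-\mathcal G_{r-1}$.

Let $Q=\sum_{u\in U}v^*(u)$. By (9), each increment $\psi^{(r)}-\psi^{(r-1)}$ contributes at most $CL\sqrt Q$. By Cauchy–Schwarz, the remainder $\psi-\psi^{(R)}$ contributes at most $15\gamma_R\sqrt{2nQ}\le C\sqrt{LQ}$. Thus, on $\mathcal E$, for every $F$,
$$|\mathbf X(\psi)-\mathbf X'(\psi)|\le CL^2\sqrt Q.\tag{10}$$

**(3) Absorbing $Q$.** Let $p(\tau)=\mathbf X(\psi_\tau)$ and $q(\tau)=\mathbf X'(\psi_\tau)$. These functions are continuous, piecewise linear and nondecreasing. Outside a finite set of $\tau$, the derivative of $\psi_\tau(u)$ equals $A+B$ at a minimizing label.

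Apply (10) to $F=(1+\tau)A-(1-\tau)B$, for which $v\le2(A+B)$. Outside that finite set,
$$|p-q|\le\Gamma\sqrt{p'+q'},\qquad\Gamma=CL^2.$$
Put $h=\beta-\alpha$ and $\Omega(\tau)=\sin^2\frac{\pi(\tau-\alpha)}{2h}$. On $[\alpha,\beta]$ we have $\Omega'=\frac\pi h\sqrt{\Omega(1-\Omega)}$. With $y=\Omega(1-\Omega)(p'+q')$,
$$\big(\Omega p+(1-\Omega)q\big)'=\Omega'(p-q)+\Omega p'+(1-\Omega)q'\ge y-\frac{\pi\Gamma}h\sqrt y\ge-\frac{\pi^2\Gamma^2}{4h^2}.$$
Integration gives $q(\alpha)\le p(\beta)+CL^4/h$. The same argument applies with $p$ and $q$ exchanged.

**(4) Removing $\mathbf X'$.** By Markov's inequality, $\Pr(\mathcal E^c\mid\mathbf X)\le1/n$ with probability at least $1-\delta$. Fix such an $\mathbf X$ and any $A,B$ from the original dictionary. Average the inequalities of step (3) over $\mathbf X'$, using $\mathbb E\,\mathbf X'(\psi_\tau)=\nu(\psi_\tau)$. Since $|\psi_\tau|\le1$, the event $\mathcal E^c$ adds at most $2$. ∎

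### B.2 Two consequences

**Lemma 2.** *Fix $\mathbf X$ and a dictionary for which the conclusion of Lemma 1 holds. For any labels $s_i$, run steps 2–3 of Algorithm 1 with this dictionary and fresh points $z_1,\dots,z_n$. With probability at least $1-\delta$, every feature satisfies*
$$\sum_t\varphi(z_t,\pi_t(z_t))\approx_\lambda\sum_i\varphi(x_i,s_i).$$

*Proof.* Let $\Psi_t$ be the sum of all weights after round $t$. At the start of round $t$, put
$$A=\Psi_{t-1}^{-1}\sum_\varphi w_\varphi^+\varphi,\qquad B=\Psi_{t-1}^{-1}\sum_\varphi w_\varphi^-\varphi.$$
Their total mass is one, and $\pi_t$ attains the minimum defining $\psi_\eta$.

Write $\xi=\varphi(z_t,\pi_t(z_t))$. The weight $w_\varphi^\pm$ is multiplied by $e^y$, where $y=\pm\eta[\xi-(1\pm6\eta)a_\varphi]$. We have $|y|\le1$ and $y^2\le\eta^2(\xi+4a_\varphi)$. From $e^y\le1+y+y^2$,
$$e^y-1\le\eta(\pm1+\eta)\xi-\eta(\pm1+2\eta)a_\varphi.$$
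Summing with the normalized weights gives
$$\begin{aligned}\frac{\Psi_t}{\Psi_{t-1}}-1&\le\eta\,\psi_\eta(z_t)-\frac\eta n\sum_i\big[(1+2\eta)A-(1-2\eta)B\big](x_i,s_i)\\&\le\eta\,\psi_\eta(z_t)-\frac\eta n\mathbf X(\psi_{2\eta}).\end{aligned}$$
By Lemma 1, the conditional expectation of the right side is at most $CL^4/n$. Since $\Psi_0\le n^C$, Markov's inequality gives $\Psi_n\le e^{CL^4}$ with probability at least $1-\delta$. Each final weight is at most $\Psi_n$. Taking logarithms,
$$\Big|\sum_t\varphi(z_t,\pi_t(z_t))-na_\varphi\Big|\le6\eta\,na_\varphi+C\lambda.$$
This proves the claim because $6\eta\le1/2$. ∎

**Lemma 3.** *Suppose the conclusion of Lemma 1 holds. Let $u,v$ be nonnegative combinations of dictionary functions, each of mass at most $M$, where $M\ge\lambda$. If $u(x_i)\approx_\lambda v(x_i)$ for all $i$, then every measurable $g:\mathcal X\to[0,1]$ satisfies*
$$\nu(gu)\approx_{\lambda(|g|+M)}\nu(gv).$$

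*Proof.* The function $\tilde v=(1+C\eta)v+C\lambda$ dominates $u$ on $\mathbf X$. It has mass at most $CM$, since the dictionary contains $1$. Take two labels, with $A=\tilde v\,\mathbf 1[j=1]$ and $B=u\,\mathbf 1[j=1]$. Then $\mathbf X(\psi_0)=0$. The second inequality of Lemma 1, with $\alpha=0$ and $\beta=\eta$, gives
$$\nu\Big(\big[(1-\eta)u-(1+\eta)\tilde v\big]_+\Big)\le CM\lambda.$$
Hence $(1-\eta)\nu(gu)\le(1+\eta)\nu(g\tilde v)+CM\lambda$. Exchanging $u$ and $v$ finishes the proof. ∎

### B.3 Sizes, weights and cuts

Apply Lemma 1 with each of the three choices
$$\mathcal D_0=\varnothing,\qquad\mathcal D_0=\mathcal I(\mathbf Y),\qquad\mathcal D_0=\mathcal I(\mathbf Y)\cup\mathcal I(\mathbf Z).$$
Each choice is independent of $\mathbf X$. We use Lemma 2 with the first two and Lemma 3 with the third. The arguments involving $\eta$ are conditional on $\mathbf X$, so $\eta$ may depend on $\mathbf X$.

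Let $T_k=\{t:\pi_t(z_t)=k\}$, and define
$$h_k(x)=\sum_{i\in S_k}W(x,x_i),\qquad h_k^Z(x)=\sum_{t\in T_k}W(x,z_t),\qquad H_k(x)=\nu(W(x,\cdot)f_k).$$
A bar denotes the same quantity for the complement, so that $\bar H_k$ uses $1-f_k$.

**(1) Matching.** Given the past, the mean of $g(z_t)\mathbf 1[\pi_t(z_t)=k]$ is $\int g\,\mathbf 1[\pi_t=k]\,d\rho$. These means sum to $\nu(gf_k)$. By Lemma 2 and (8), with probability at least $1-C\delta$,
$$\sum_{i\in S_k}g(x_i)\approx_\lambda\sum_{t\in T_k}g(z_t)\approx_\lambda\nu(gf_k)\tag{11}$$
for all $k$ and all $g\in\mathcal D_{\mathbf X}\cup\mathcal I(\mathbf Y)$. The same holds for complements. The choices $g=1$ and $g=W(\cdot,x_i)$ will give (1) and (2). In particular,
$$|T_k|,\ |f_k|\le C(|S_k|+\lambda).$$

**(2) An exceptional set.** Fix $x\in\mathcal X$. By (8), the following statements hold together with probability at least $1-\delta/n^2$:
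$$h_k^Z(x)\approx_\lambda H_k(x),\qquad\bar h_k^Z(x)\approx_\lambda\bar H_k(x)\qquad\text{for all }k,\tag{12}$$
$$\sum_{i\in I}W(x,y_i),\ \sum_{i\in I}W(x,z_i)\le b_I\qquad\text{for all intervals }I,\tag{13}$$
where $b_I=\min\{n,\lceil2|I|d_{\max}/n+CL\rceil\}$.

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ they hold outside a set $\mathcal N$ with $\nu(\mathcal N)\le1/n$. This set contributes at most $1$ to the integral of any function bounded by $n$. Since $\mathbf X$ is independent of $\mathbf Y$ and $\mathbf Z$, statement (13) also holds at every $x_i$ with probability at least $1-\delta$.

**(3) Weights between clusters.** Summing (11) over $g=W(\cdot,x_i)$, $i\in S_k$, gives
$$\hat e(S_j,S_k)\approx_{\lambda|S_k|}\nu(f_jh_k).$$
Also by (11), $h_k(x_i)\approx_\lambda h_k^Z(x_i)$ for every $i$. Both functions are dictionary combinations of mass at most $C(|S_k|+\lambda)$, since $\mathcal I(\mathbf Z)$ contains each $W(\cdot,z_t)$. Put $E=\lambda(|S_j|+|S_k|+\lambda)$. Lemma 3 and then (12) give
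$$\hat e(S_j,S_k)\approx_E\nu(f_jh_k^Z)\approx_E\nu(f_jH_k)=e(f_j,f_k).\tag{14}$$

**(4) Cuts.** For the analysis only, run the matching procedure with dictionary $\mathcal D_{\mathbf X}$ and with $\mathbf Y$ as the fresh sample. By Lemma 2, with probability at least $1-\delta$ it partitions the indices of $\mathbf Y$ into sets $R_k$ satisfying
$$|R_k|\le C(|S_k|+\lambda),\qquad\sum_{t\notin R_k}W(x_i,y_t)\approx_\lambda\bar h_k(x_i)\quad\text{for all }i.\tag{15}$$

Split $[n]\setminus R_k$ into at most $|R_k|+1$ intervals $I$, and put $u=\sum_Ib_I\,g_{I,b_I}$. Define $v$ in the same way from $\mathbf Z$ and $T_k$. Both functions are bounded by $n$, and both have mass at most
$$M=C\big(d_{\max}+L(|S_k|+\lambda)\big).$$

By (13), the truncations in these functions are inactive on $\mathbf X$ and outside $\mathcal N$. So (15) and the complement version of (11) give
$$u(x_i)\approx_\lambda\bar h_k(x_i)\approx_\lambda v(x_i)\qquad\text{for all }i,$$
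and $v=\bar h_k^Z$ outside $\mathcal N$. Consequently,
$$\hat e(S_k,S_k^c)\approx_{\lambda M}\sum_{i\in S_k}u(x_i)\approx_{\lambda M}\nu(f_ku)\approx_{\lambda M}\nu(f_kv)\approx_{\lambda M}e(f_k,1-f_k).\tag{16}$$
The four steps use, in order, (15), then (11) for the interval functions, then Lemma 3, and finally (12).

The total failure probability is at most $C\delta$. Replacing $\delta$ by $\delta/C$ changes $L$ by at most a constant factor. Take $\eta=c_0\varepsilon$ with $c_0$ small enough, and then take $C_0$ large enough. Relations (11), (14) and (16) give (1)–(4). ∎

## Appendix C. Proof of Theorem 2

We also need the easier direction, from one fixed population rule to the sample. In this appendix and the next, constant factors in failure probabilities are absorbed by rescaling $\delta$.

**Lemma 4.** *Fix a rule $f$ and $\varepsilon\in(0,1/4]$. Label the points of $\mathbf X$ independently according to $f$. If $C_0$ is large enough, then with probability at least $1-\delta$ the resulting partition satisfies (1), (4), and (3) for $j=k$.*

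*Proof.* Use the notation of Appendix B. By (8), $|S_k|\approx_\lambda|f_k|$. Conditioning on $x_i$ also gives $h_k(x_i)\approx_\lambda H_k(x_i)$ and $\bar h_k(x_i)\approx_\lambda\bar H_k(x_i)$. Here the diagonal term and the factor $(n-1)/n$ each cause an error of at most $1$.

Since $H_k\le|f_k|$ and $\bar H_k\le d_{\max}$, two more applications of (8) give
$$\sum_{i\in S_k}H_k(x_i)\approx_{\lambda|f_k|}e(f_k,f_k),\qquad\sum_{i\in S_k}\bar H_k(x_i)\approx_{\lambda d_{\max}}e(f_k,1-f_k).$$
Sum the pointwise relations over $i\in S_k$ and compose. ∎

*Proof of Theorem 2.* By (8), all sample degrees are at most $2d_{\max}+CL$ with probability at least $1-\delta$.

Consider a cluster satisfying (1) and (4). Let $s,b$ be its sample size and cut, and let $s',b'$ be the population values. If $s\ge np/2\ge8\Lambda$, then $s'\ge s/2$. Since $b/s\le2d_{\max}+CL$,
$$\Big|\frac{b'}{s'}-\frac bs\Big|\le\frac2s\Big(|b'-b|+\frac bs|s'-s|\Big)\le4\varepsilon\frac bs+C\Lambda\Big(1+\frac{d_{\max}}s\Big).\tag{17}$$
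Summing over clusters proves the first assertion.

For the second, choose an admissible rule $f^\circ$ with $\mathrm{RC}(f^\circ)\le\mathrm{RC}^*_p+\Delta_R$. Apply Lemma 4 to obtain $\mathbf S^\circ$. By (1), its parts have size at least $(np-\Lambda)/(1+\varepsilon)\ge np/2$. For each part, (1) and (4) give $s'\le2s$ and $b\le2b'+2\Lambda(2s+d_{\max})$. Substituting these bounds on the right side of (17) and summing,
$$\widehat{\mathrm{RC}}(\mathbf S^\circ)\le(1+C\varepsilon)\mathrm{RC}(f^\circ)+C\Delta_R/\varepsilon.$$
The empirical minimizer does at least as well as $\mathbf S^\circ$. Now apply the first assertion. ∎

## Appendix D. Proof of Theorem 3 and Corollary 1

**Lemma 5.** *Suppose all sample degrees are at least $d_{\min}/2$. If $S_k$ and $f_k$ satisfy (1), (4), and (3) for $j=k$, then*
$$|\phi(f_k)-\hat\phi(S_k)|\le4\varepsilon\,\hat\phi(S_k)\big(1-\hat\phi(S_k)\big)+C\Lambda/D.$$

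*Proof.* We may assume $\Lambda\le D/100$. Put $s=|S_k|$, and note that $D\le d_{\min}$. Since $W\le1$,
$$1-\hat\phi(S_k)\le\frac{2s}{d_{\min}},\qquad1-\phi(f_k)\le\frac{|f_k|}{d_{\min}}\le\frac{2s+\Lambda}{d_{\min}}.$$
This proves the claim when $s\le50\Lambda d_{\max}/d_{\min}$.

For larger $s$, let $a=\hat e(S_k,S_k)$, $b=\hat e(S_k,S_k^c)$ and $v=a+b$. Primes denote population values. We have $a\le s^2$ and $v\ge sd_{\min}/2$. The additive errors in (3) and (4) are at most
$$E_a=3\Lambda s,\qquad E_b=\Lambda(2s+d_{\max}).$$
Their sum is at most $v/4$, so $v'\ge v/2$. Therefore
$$\Big|\frac{b'}{v'}-\frac bv\Big|=\frac{|ab'-ba'|}{vv'}\le\frac{4\varepsilon ab}{v^2}+\frac{2(aE_b+bE_a)}{v^2}.$$
Finally,
$$\frac{aE_b+bE_a}{v^2}\le\frac{3\Lambda s}v+\frac{\Lambda d_{\max}s^2}{v^2}\le\frac{10\Lambda}D.\qquad∎$$

*Proof of Theorem 3.* All NCut values lie in $[0,K]$, so we may assume $D\ge CL^5$. By (8), the degree hypothesis of Lemma 5 then holds with probability at least $1-\delta$. Summing the lemma and using the concavity of $x(1-x)$ gives
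$$\big|\mathrm{NC}(f)-\widehat{\mathrm{NC}}(\mathbf S)\big|\le4\varepsilon V(\widehat{\mathrm{NC}}(\mathbf S))+C\Delta/\varepsilon.\tag{18}$$
Our choice of $\varepsilon$ proves (5).

The function $V$ is $1$-Lipschitz on $[0,K]$. It follows that
$$|r-r'|\le C\big(\sqrt{\Delta V(r)}+\Delta\big)\quad\Longrightarrow\quad V(r)+\Delta\asymp V(r')+\Delta,\tag{19}$$
where $\asymp$ means equality up to absolute constant factors.

Applying (5) to an empirical minimizer gives
$$\mathrm{NC}^*-\widehat{\mathrm{NC}}^*\le C\Big(\sqrt{\Delta V(\widehat{\mathrm{NC}}^*)}+\Delta\Big).$$
For the other direction, choose $f^\circ$ with $\mathrm{NC}(f^\circ)\le\mathrm{NC}^*+\Delta$. Apply Lemma 4 with accuracy $\varepsilon(\mathrm{NC}(f^\circ))$. The resulting pair satisfies (18). Since $4\varepsilon\le1/2$ and $V$ is $1$-Lipschitz, we may evaluate $V$ at $\mathrm{NC}(f^\circ)$ after doubling the right side. Thus
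$$\widehat{\mathrm{NC}}^*-\mathrm{NC}^*\le C\Big(\sqrt{\Delta V(\mathrm{NC}^*)}+\Delta\Big).$$
These two inequalities and (19) prove (6).

By (6) and (19),
$$V(\widehat{\mathrm{NC}}(\mathbf S))\le V(\widehat{\mathrm{NC}}^*)+\mathrm{gap}(\mathbf S)\le C\big(V(\mathrm{NC}^*)+\Delta\big)+\mathrm{gap}(\mathbf S).$$
Adding (5) and (6) proves (7). ∎

*Proof of Corollary 1.* Let $\rho$ be uniform on the vertices and let $W$ be the adjacency matrix. Take $K=2$ and $D=nd/N$.

Given a rule $f$, put each vertex $u$ into a set $S$ independently with probability $f_1(u)$. There are no loops, so the expected cut is unchanged. With $F=\sum_uf_1(u)$,
$$\mathbb E\,|S||S^c|=F(N-F)-\sum_uf_1(u)f_2(u)\ge(1-2/N)\,F(N-F).$$
Every set $S$ cuts at least $\Phi(G)\,d\,|S||S^c|/N$ edges. Hence $\mathrm{NC}(f)\ge(1-2/N)\Phi(G)$. This also holds for rules with an empty cluster, because $\Phi(G)\le N/(N-1)$. We conclude that $|\mathrm{NC}^*-\Phi(G)|\le4/N\le4/D$.

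On the sample, a partition with an empty part has NCut $1$. When all degrees are at least $D/2$, separating one vertex has NCut at most $1+4/D$. So $|\widehat{\mathrm{NC}}^*-\Phi(H)|\le4/D$. The corollary now follows from (6). ∎

## Appendix E. Proof of Theorem 4 and Proposition 1

Suppose that $\mathcal X$ is finite and $W$ is positive semidefinite. The function $1-\phi(g)=e(g,g)/e(g,1)$ is then convex in $g$, being a positive semidefinite quadratic form divided by a nonnegative linear form. By Jensen's inequality, drawing one label for each point of $\mathcal X$ according to $f$ does not increase the expected NCut, whatever $\rho$ is. In both proofs we may therefore assume that the learner outputs a deterministic partition of $\mathcal X$.

*Proof of Theorem 4.*

**(1) Construction.** Put
$$m=\frac{2D}n,\qquad q=\frac1{100}\max\Big\{\frac rK,\frac1D\Big\},\qquad\theta=(100Dq)^{-1/2},\qquad G=\Big\lfloor\frac{K-1}2\Big\rfloor.$$
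Then $q\le1/100$, $\theta\le1$ and $G\ge K/4$.

The similarity is the Euclidean inner product. There are $G$ blocks in mutually orthogonal subspaces. Each block has three orthonormal *heavy* points $\mathsf a,\mathsf b,\mathsf c$, each of probability $m$. It also has two *bridges*
$$\mathsf u=(\mathsf a+\mathsf b)/2,\qquad\mathsf v=(\mathsf b+\mathsf c)/2.$$
Block $g$ has an unknown sign $\sigma_g$. Its bridges have probabilities $q_1m$ and $q_2m$, where
$$q_1=(1-\sigma_g\theta)q,\qquad q_2=(1+\sigma_g\theta)q.$$

The blocks have total probability at most $1/2$. Divide the rest equally among $K-2G\in\{1,2\}$ extra points in new orthogonal directions. If each has probability $\mu$, give it squared norm $m/\mu\le1$. All degrees lie in $[nm,(1+q)nm]$, so $d_{\min}^2/d_{\max}\ge D$.

**(2) Reduction to one block.** The volume of a set $P$ is $e(\mathbf 1_P,1)$. A cluster's conductance is a volume-weighted average of the conductances of its intersections with the blocks and the extra points. For each cluster of positive volume, choose an intersection of positive volume with least conductance, and call it a *piece*.

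Suppose block $g$ contains $j_g$ pieces, with total conductance $\Sigma_g$. Define its *score* as $\Sigma_g-q(j_g-2)$. If $k_0$ clusters have volume zero, then $\sum_gj_g+k_0\ge2G$. Each of these $k_0$ clusters costs $1\ge q$. So the NCut is at least the sum of the scores.

**(3) Scores.** By symmetry take $\sigma_g=1$. Measure weights in units of $(nm)^2$. The edges $\mathsf{au}$ and $\mathsf{ub}$ weigh $q_1/2$. The edges $\mathsf{bv}$ and $\mathsf{vc}$ weigh $q_2/2$. The edge $\mathsf{uv}$ weighs $q_1q_2/4$. A piece with $i\ge1$ heavy points has volume between $i$ and $1.04i$.

Call the block *correct* if it has exactly two pieces, one containing $\mathsf a$ and the other containing $\mathsf b,\mathsf v,\mathsf c$. Call it *reversed* if it is the mirror image of a correct block. Let $F$ be the least score of a correct block. Separating $\mathsf a$ from everything else shows that $F\le3q_1/4$.

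Adding an uncovered $\mathsf u$ to the second piece cannot increase its conductance. So $F$ is attained by a partition of the whole block. Hence
$$\mathrm{NC}^*\le GF\le\tfrac34G(1-\theta)q\le r.$$
For the last inequality, note that $\theta=1$ when $r/K\le1/D$.

We claim that every incorrect block has score at least $F+\theta q/10$.

First compare a reversed block with its mirror image. Each cut is larger by $\theta q$. Each volume changes by at most $4\theta q$. To check this, note that the possible correct pieces are $\{\mathsf a\}$, $\{\mathsf a,\mathsf u\}$ and their complements in the block. The first two have volumes
$$1+q_1/2\qquad\text{and}\qquad1+q_1/2+q_1(1+q_1/4+q/2).$$
A correct piece has cut $\kappa\le q$ and volume $\omega\ge1$. Its conductance therefore increases by at least
$$\frac{\kappa+\theta q}{\omega+4\theta q}-\frac\kappa\omega=\theta q\,\frac{1-4\kappa/\omega}{\omega+4\theta q}.$$
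This is nonnegative for both pieces, and it is at least $\theta q/2$ for the piece with one heavy point.

In all remaining cases the score is at least $0.9q\ge F+q/10$:

- If $j_g\le1$, the score is at least $q$.
- If some piece has no heavy point, its conductance is at least $1-2q$. Since $j_g\le5$, the score is at least $1-5q$.
- If three pieces each contain a heavy point, the score is at least $(q_1/2+q+q_2/2)/1.04-q\ge0.9q$.
- Suppose there are two pieces. If the heavy part of one is $\{\mathsf b\}$, or if the heavy parts are $\{\mathsf a\}$ and $\{\mathsf c\}$, the score is at least $q/1.04$.
- Otherwise one piece contains $\mathsf b$ and another heavy point but omits the bridge between them. The score is then at least $(q_1+q_2)/2.08=q/1.04$.

This proves the claim.

**(4) Testing.** Set $\hat\sigma_g=1$ if $\mathsf b$ and $\mathsf c$ lie in the same cluster, and $\hat\sigma_g=-1$ otherwise. A correct block gives the right guess for either sign. Hence
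$$\mathrm{NC}(f)-\mathrm{NC}^*\ge\frac{\theta q}{10}\,\#\{g:\hat\sigma_g\ne\sigma_g\}.$$
If $\sigma$ and $\sigma'$ differ in one sign, then
$$\sum_x\Big(\sqrt{\rho_\sigma(x)}-\sqrt{\rho_{\sigma'}(x)}\Big)^2=2qm\big(\sqrt{1+\theta}-\sqrt{1-\theta}\big)^2\le4qm\theta^2.$$
The laws of $3n$ samples therefore have total variation distance at most $\sqrt{12nqm\theta^2}<1/2$. Under independent uniform signs, each guess is wrong with probability at least $1/4$. Some $\sigma$ thus has expected excess risk at least
$$\frac{G\theta q}{40}\ge\frac1{16000}\max\Big\{\sqrt{\frac{Kr}D},\frac KD\Big\}.\qquad∎$$

*Proof of Proposition 1.* For an unweighted graph on $N$ vertices, let $\alpha(S)$ be the number of edges leaving $S$, divided by $|S||S^c|$. Minimizing $\alpha(S)$ over nonempty proper subsets is NP-hard (Bonsma et al., 2012).

Let $\mathbf L$ be the graph Laplacian and $\mathbf J$ the all-ones matrix. Take $\rho$ uniform on the vertices and
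$$W=\frac12\Big(\mathbf J+\mathbf I-\frac{\mathbf L}{2N}\Big).$$
This matrix is positive semidefinite, has entries in $[1/2,1]$, and has row sums $(N+1)/2$. A nontrivial bipartition has
$$\mathrm{NC}=\frac N{N+1}\Big(1+\frac{\alpha(S)}{2N}\Big),$$
while the trivial one has value $1$. Distinct values of $\alpha$ differ by at least $16/N^4$, and $\alpha\le1$. Every suboptimal partition therefore has excess risk at least $N^{-5}$.

Run the learner with $n=\lceil N^{6/a}\rceil$ and draw one label for each vertex. By the convexity argument above and Markov's inequality, the result is optimal with probability $1-O(1/N)$. This solves an NP-hard problem in randomized polynomial time. ∎
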